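\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\bx{\mathbf{x}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\var{\mathrm{var}}

\begin{document}

\title{Minimizing a sum of rational functions:\\
a sharp bound on the relaxation order,\\
independent of the number of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semidefinite relaxations of Bugarin, Henrion and Lasserre for
minimizing a sum of rational functions on a compact semialgebraic set. Under the
hypotheses of their convergence theorem, we bound the relaxation order needed for a
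given relative accuracy, and the bound does not involve the number of terms. If the
set has interior points and each denominator varies on it by a factor at most
$\kappa$, then the error at order $k$ is $O(\kappa\log^4k/k^2)$ times the total size
of the terms, as soon as this factor is small. The constant depends only on the
constraints and on the degree of a single term. We show that, for every number of
terms, the bound is sharp jointly in $\kappa$ and $k$.
\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{pb}
f^*:=\min_{\bx\in\K}f(\bx),\qquad f:=\sum_{i=1}^N\frac{p_i}{q_i},
\end{equation}
where
\[
\K:=\{\bx\in\R^n\::\:g_1(\bx)\geq0,\ldots,g_m(\bx)\geq0\}
\]
is a compact set described by polynomials $g=(g_1,\ldots,g_m)$, the polynomials
$p_i,q_i$ have degree at most $d$, and every $q_i$ is positive on $\K$. We regard $g$
and $d\geq1$ as fixed, while $N$ is arbitrary. After multiplying $p_i$ and $q_i$ by a
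common positive number, one can choose $\kappa\geq1$ and $a_i>0$ such that
\begin{equation}\label{data}
1\leq q_i\leq\kappa\quad\mbox{and}\quad|p_i|\leq a_iq_i\quad\mbox{on }\K,
\qquad i=1,\ldots,N.
\end{equation}
Thus $\kappa$ is a condition number, which is large when a pole comes close to $\K$.
Errors will be measured against the total size $A:=\sum_ia_i$ of the terms.

A single fraction can be minimized with the semidefinite programming (SDP) relaxations
of \cite{jdk}, but writing $f$ as one fraction raises the degree to $Nd$. Bugarin,
Henrion and Lasserre \cite{bhl} avoided this by giving each term its own measure. At a
fixed order $k$ their relaxation has size linear in $N$, and they proved that its value
$f^*_k$ increases to $f^*$. Their theorem does not say how large $k$ must be. In
particular, it leaves open whether $k$ has to grow with $N$, which could cancel the
benefit of splitting the sum.

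A first rate was obtained by Guo, Wang and Zheng \cite{gwz}, who approximate the terms
by polynomials and then apply an effective version of Putinar's theorem. In the preprint
version of their paper (Theorem 3.7), the order is doubly exponential in $N$ divided by
the accuracy. This scheme can be combined with better degree bounds such as \cite{bm},
which the journal version cites; we have not seen the text of that version. Rates for
generalized moment problems are also studied in \cite{stl} and, under dual attainment,
in \cite{gm}.

For a \emph{polynomial} objective the worst-case rate was determined recently. By
\cite{opt} and \cite{zg} it is $\log^4k/k^2$, with a constant that depends on the degree
of the objective in an unspecified way. These are the results closest to ours. One may
apply them to (\ref{pb}) after clearing denominators, but the degree is then $Nd$ and
the relative positivity margin may shrink by a factor $\kappa^N$. One may instead apply
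them to polynomial approximations of the terms. These have degrees that grow with
$\kappa$ and with the accuracy, and they can be exponentially large on a box around
$\K$. Neither route shows how the order depends on $N$ and $\kappa$.

Our purpose is to determine this dependence. Under the hypotheses of \cite{bhl}, we prove
that an order
\[
k\approx\sqrt{\kappa/\eps}\;\log^2(3\kappa/\eps)
\]
gives an error at most $\eps A$ \emph{for every $N$}, and that in the worst case this is
optimal up to a constant factor. If $\K$ has empty interior, the size of the coefficients
also enters the logarithm. The case $\kappa=1$ is the polynomial result just quoted. What
is new is the uniformity in $N$ together with the exact dependence on $\kappa$.

The proof uses the fact that all numerators and denominators lie in one space of bounded
dimension. We reweight a feasible solution by squares until a few of them have small
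relative variance. If these few form a basis of nearly maximal volume, then they control
all the others, and a projective change of coordinates bounds $f$ from above by a single
fraction of degree $2d$. The right basis changes with the reweighting, and a potential
function shows that $O(\log(2\kappa))$ rounds suffice for each halving of the error.
Several of these tools are borrowed. Reweighting to fix a scalar comes from \cite{bks},
repeated conditioning controlled by a potential from \cite{brs}, and bases of nearly
maximal volume are the barycentric spanners of \cite{ak}, which go back to Auerbach.

Section \ref{dense} recalls the relaxations and states the theorem. Section \ref{cert}
provides the positivity certificates that we need, by adapting the method of \cite{zg}.
The upper bounds are proved in Section \ref{conv}, and Section \ref{ex} contains the lower
bounds and two illustrations.

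\section{Dense SDP relaxations}\label{dense}

\subsection{The hierarchy}

Let $\R[\bx]_s$ be the space of polynomials of degree at most $s$, and let $\|P\|$ be the
sum of the absolute values of the coefficients of $P$. We abbreviate ``sum of squares'' to
SOS. With $g_0:=1$, put
\[
\Q_s:=\Big\{\sum_{j=0}^m\sigma_jg_j\::\:\sigma_j\mbox{ SOS},\ \deg(\sigma_jg_j)\leq s\Big\}.
\]
As in \cite{bhl}, compactness is assumed to be certified.

\begin{assumption}\label{arch}
The set $\K$ is nonempty, and $M-\sum_ix_i^2\in\Q_s$ for some $M\geq1$ and some $s$.
\end{assumption}

Let $d_i:=\lceil\max(\deg q_1,\deg q_i)/2\rceil$. In terms of linear functionals
$L_1,\ldots,L_N$ on $\R[\bx]_{2k}$, the relaxation of order $k$ in \cite{bhl} reads
\begin{equation}\label{sdp}
\begin{array}{rll}
f^*_k:=\inf&\displaystyle\sum_{i=1}^NL_i(p_i)\\
\mbox{s.t.}&L_i\geq0\mbox{ on }\Q_{2k},&i=1,\ldots,N,\\
&L_1(q_1)=1,\\
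&L_i(Pq_i)=L_1(Pq_1),&P\in\R[\bx]_{2(k-d_i)},\ i=2,\ldots,N.
\end{array}
\end{equation}
The first constraint says that the moment and localizing matrices of $L_i$ are positive
semidefinite. Evaluation at a minimizer $\bx^*$, divided by $q_i(\bx^*)$, is feasible, so
$f^*_k\leq f^*$. Every feasible solution has $L_i(q_i)=1$ for all $i$. Hence adding a
constant to a term does not change $f^*-f^*_k$.

\subsection{The order of the relaxations}

For data satisfying (\ref{data}), let
\[
H:=\max_i\,\max\{\kappa,\ \|q_i\|,\ \|p_i\|/a_i\}.
\]
The next result replaces the conclusion $f^*_k\uparrow f^*$ of \cite[Theorem 2.2(a)]{bhl}.

\begin{theorem}\label{main}
Let Assumption \ref{arch} hold.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $g$ and $d$, such that for every $N$,
all data satisfying (\ref{data}) and every $\eps\in(0,1]$,
\[
f^*-f^*_k\leq\eps A\qquad\mbox{whenever}\qquad
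k\geq C\sqrt{\kappa/\eps}\,\log^2(3H/\eps).
\]
\item[(b)] If $\K$ has nonempty interior, there is a constant $C'$, depending only on $g$
and $d$, such that
\[
f^*-f^*_k\leq C'A\,\frac{\kappa\log^4k}{k^2}
\]
for every $k\geq2$ for which the right-hand side is at most $A$.
\item[(c)] There are constraints $g$ in three variables, satisfying Assumption \ref{arch}
and defining a set with nonempty interior, and constants $c,k_0>0$ with the following
property. For all $N\geq1$, $\kappa\geq1$ and $k\geq k_0$, some data satisfying
(\ref{data}) with $d=1$ and $A=1$ have
\[
f^*-f^*_k\geq\min\Big\{\frac12,\ c\,\frac{\kappa\log^4k}{k^2}\Big\}.
\]
\item[(d)] If $\K$ contains a line segment, there is $c>0$, depending only on $\K$, with the
following property. For every $\kappa>1$, some data satisfying (\ref{data}) with $N=d=2$
have $f^*-f^*_k\geq A/8$ at all orders $k\leq c\sqrt{\kappa-1}$.
\end{enumerate}
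\end{theorem}

From now on $C$ denotes a positive constant that depends only on $g$ (including $n$) and
$d$. Its value may change from one occurrence to the next.

\section{Positivity certificates}\label{cert}

\subsection{Elementary rules}

We write $P\preceq_sR$ if $R-P\in\Q_s$, and $|P|\preceq_s\alpha$ if
$-\alpha\preceq_sP\preceq_s\alpha$. Such inequalities can be added, and they can be
multiplied by an SOS at the cost of its degree. In general they cannot be multiplied
together, so we shall rely on three standard rules.
\begin{enumerate}
\item[(R1)] Let $\alpha,\beta>0$. If $P^2\preceq_s\alpha^2$, then $|P|\preceq_s\alpha$. If
$|P|\preceq_s\alpha$ and $|R|\preceq_s\beta$, then $|PR|\preceq_{3s}\alpha\beta$.
\item[(R2)] If $\deg P\leq s$ and $s\geq1$, then $|P|\preceq_{Cs}C^s\|P\|$.
\item[(R3)] Let $\alpha<\beta$. If $\alpha\preceq_sP\preceq_s\beta$ and $\varphi\in\R[t]$ is
nonnegative on $[\alpha,\beta]$, then $\varphi(P)\in\Q_{s+\deg\varphi\deg P}$. The same holds
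if $P\preceq_s\beta$ and $\varphi\geq0$ on $(-\infty,\beta]$.
\end{enumerate}
For (R1), scale to $\alpha=\beta=1$ and use the identities
\begin{gather*}
2(1\pm P)=(1\pm P)^2+(1-P^2),\\
2(1-P^2)=(1+P)^2(1-P)+(1-P)^2(1+P),\\
2(1\pm PR)=(P\pm R)^2+(1-P^2)+(1-R^2).
\end{gather*}
For (R2), telescoping gives $\bx^{2\alpha}\preceq_{2|\alpha|+C}M^{|\alpha|}$ for each
monomial, and (R1) applies. Rule (R3) follows from the Markov--Luk\'acs theorem and the
second identity.

We also need SOS approximations of $1/t$. Let $T_j$ be the Chebyshev polynomial of degree $j$.

\begin{lemma}\label{recip}
Let $0<\alpha<\beta$ and $0<\eta\leq1/2$. There is an SOS $r\in\R[t]$ of degree at most
$C\sqrt{\beta/\alpha}\,\log(1/\eta)$ with $|1-tr(t)|\leq\eta$ on $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
Let $z(t):=(\alpha+\beta-2t)/(\beta-\alpha)$. For odd $j$, define $r$ by
$1-tr(t)=T_j(z(t))/T_j(z(0))$. The right-hand side is less than $1$ for $t>0$ and greater
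than $1$ for $t<0$. So $r\geq0$ on $\R$, and $r$ is SOS. It remains to choose $j$, using
$|T_j(z(t))|\leq1$ on $[\alpha,\beta]$ and $T_j(z(0))\geq\frac12(1+2\sqrt{\alpha/\beta})^j$.
\end{proof}

\subsection{Certificates with a multiplier}

This subsection and the next follow the strategy of Zhao and Gan \cite{zg}. One starts from
a Stengle identity of controlled size, removes the products of constraints with a rational
majorant of $|t|$ in the spirit of Newman \cite{newman}, and removes the multiplier with a
Chebyshev polynomial. We need a version with a weight, so we give the last two steps in full.

For $I\subseteq\{1,\ldots,m\}$ let $g^I:=\prod_{j\in I}g_j$. Given $U\geq2$, call a polynomial
\emph{moderate} if it equals $\sum_I\sigma_Ig^I$ for some SOS $\sigma_I$ with
$\deg\sigma_I\leq C$ and $\|\sigma_I\|\leq U^C$. The sum and the product of two moderate
polynomials are moderate, with a larger $C$. We quote the following form of Stengle's theorem,
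which is \cite[Lemma 4.1]{zg} after rescaling.
\begin{quote}
\emph{Under Assumption \ref{arch}, if $\deg G\leq2d$, $\|G\|\leq U$ and $G\geq1/U$ on $\K$,
then $EG=1+E'$ for some moderate $E,E'$.}
\end{quote}

\begin{lemma}\label{mult}
Let $U\geq2$, $\deg F\leq2d$, $\|F\|\leq U$ and $F\geq1/U$ on $\K$. There is an SOS $S$ such that
\[
1\preceq_{C\log U}SF\qquad\mbox{and}\qquad S\preceq_{C\log U}\exp(C\log^2U).
\]
\end{lemma}

\begin{proof}
Apply the quoted result to $G:=2UF-1\geq1$, with a fixed power of $U$ in place of $U$, and put
$S_0:=2U(1+E')^2$. Then
\begin{equation}\label{stengle}
S_0F=(1+E')^2+E(1+E')G^2=1+\sum_I\sigma_Ig^I,
\end{equation}
where the last sum is moderate. We must remove the products $g^I$. By (R2) we may rescale the
constraints so that $g_j\preceq_C1$.

Let $0<b\leq1/2$, $l:=\log(1/b)$ and $\tau:=\sqrt{t^2+b^2}$. Consider the rational functions of $t$
\[
z:=\frac{2c}{\pi}\sum_{|j|\leq Cl}\frac{e^{cj}}{\tau^2+e^{2cj}},\qquad
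\omega:=\frac12\Big(\tau^2z+\frac1z\Big).
\]
The quantity $\tau z=\frac c\pi\sum_j1/\cosh(cj-\log\tau)$ is a truncated Riemann sum for
$\frac1\pi\int_\R dy/\cosh y=1$. Take $c$ small and then $C$ large, both depending only on $m$.
Then $\tau z$ is as close to $1$ as we wish, uniformly for $b\leq\tau\leq2$. Since
$\omega=\frac\tau2(\tau z+1/(\tau z))$, we obtain
\begin{equation}\label{omega}
\omega(t)\geq|t|\quad\mbox{on }\R,\qquad
\omega(t)\leq(1+1/m)(t+b)\leq3\quad\mbox{on }[0,1].
\end{equation}
Write $z=z_1/z_2$ with $z_2:=\prod_j(\tau^2+e^{2cj})$. Both $z_1$ and $z_2$ are even polynomials
of degree at most $Cl$ with nonnegative coefficients, and their values at $0$ and $1$ lie between
$\exp(-Cl^2)$ and $\exp(Cl^2)$. Hence $\chi:=z_1z_2/(z_1(0)z_2(0))$ satisfies $\chi\geq1$ on $\R$
and $\|\chi\|\leq\exp(Cl^2)$, and $\chi\omega$ is a polynomial of degree at most $Cl$. Put
\[
\Pi:=\prod_{j=1}^m\chi(g_j),\qquad\omega_j:=\omega(g_j).
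\]
Then $\Pi-1$ is SOS, $\deg\Pi\leq Cl$ and $\|\Pi\|\leq\exp(Cl^2)$.

Let $|I|=\nu\geq1$. The multi-affine function $\prod_{j\in I}X_j-\sum_{j\in I}X_j+\nu-1$ is
nonnegative at the vertices of $[-1,1]^I$. By interpolation at these vertices, it is a nonnegative
combination of the products $\prod_{j\in I}(1\pm X_j)$. Substituting $X_j=g_j/\omega_j$ gives
\[
g^I+b\sum_{j\in I}\prod_{i\in I\setminus j}\omega_i
=\sum_{j\in I}\Big(g_j+b-\big(1-\tfrac1\nu\big)\omega_j\Big)\prod_{i\in I\setminus j}\omega_i+R_I,
\]
where $R_I$ is a nonnegative combination of the products $\prod_{j\in I}(\omega_j\pm g_j)$.
By (\ref{omega}), multiplication by $\chi(g_j)$ turns $\omega_j$ and $\omega_j\pm g_j$ into SOS
polynomials. By (\ref{omega}) and (R3), it turns $g_j+b-(1-\frac1\nu)\omega_j$ and $3-\omega_j$ into
elements of $\Q_{Cl}$. So $\Pi$ times the right-hand side lies in $\Q_{Cl}$. By telescoping, so does
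$\Pi\,(3^{\nu-1}-\prod_{i\in I\setminus j}\omega_i)$. With $b':=m3^mb$ we conclude that
\[
\Pi\,(g^I+b')\in\Q_{Cl},
\]
and this also holds for $I=\emptyset$.

Now let $S:=2\Pi S_0$. By (\ref{stengle}),
\[
SF-1=(\Pi-1)+2\sum_I\sigma_I\,\Pi\,(g^I+b')+\Pi\Big(1-2b'\sum_I\sigma_I\Big).
\]
For $b=U^{-C}$ the last parenthesis lies in $\Q_C$, by (R2). This proves the first claim. The
second follows from (R2), because $\deg S\leq C\log U$ and $\|S\|\leq\exp(C\log^2U)$.
\end{proof}

\subsection{Certificates with a weight}

In the next lemma the margin $\delta$ is compared with the size of $wF$. The size of $F$ itself
enters only through a logarithm.

\begin{lemma}\label{weight}
Let $F$ and $U$ be as in Lemma \ref{mult}, and let $1/U\leq\delta\leq1$. Let $w$ be an SOS with
$1/U\preceq_sw$ and $wF\preceq_s1$. Then $wF+\delta\in\Q_{s'}$, where
\[
s'=s+C(1+\deg w)\,\delta^{-1/2}\log^2U.
\]
\end{lemma}

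\begin{proof}
Put $P:=wF$ and $S':=US$, with $S$ from Lemma \ref{mult}. Then
\[
S'P-1=Uw(SF-1)+(Uw-1)\in\Q_{s+C\log U},
\]
and $S'\preceq_{C\log U}R:=\exp(C\log^2U)$. Let $\nu:=\delta/(2R)$ and
$\sigma(t):=\nu T_j(1-2t)^2$. For $t\leq-\delta/2$,
\[
\sigma(t)\geq\frac\nu4\big(1+2\sqrt{|t|}\big)^{2j}\geq\nu|t|\big(1+\sqrt\delta\big)^{2j-2}\geq|t|,
\]
provided that $j=\lceil C\delta^{-1/2}\log^2U\rceil$ with $C$ large enough. So
$t+\delta/2+\sigma(t)$ is nonnegative on $\R$, hence SOS. Also $\nu-t\sigma(t)\geq0$ on
$(-\infty,1]$. Finally,
\[
P+\delta=\big(P+\tfrac\delta2+\sigma(P)\big)+\sigma(P)(S'P-1)+S'\big(\nu-P\sigma(P)\big)+\nu(R-S').
\]
All four terms lie in $\Q_{s'}$. For the third one we use (R3) and the fact that $S'$ is SOS.
\end{proof}

\section{Convergence of the SDP relaxations}\label{conv}

\subsection{Reduction to a single functional}

Dividing $f$ by $A$, we assume that $\sum_ia_i=1$. Let $u_i:=p_i/a_i+2q_i$, so that
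$q_i\leq u_i\leq3q_i$ on $\K$. Adding $2a_i$ to the $i$-th term, we replace the objective by
\[
f=\sum_{i=1}^Na_i\,\frac{u_i}{q_i},\qquad\mbox{for which}\quad1\leq f^*\leq3.
\]
The number $H$ keeps its original value. Let $\F:=\{q_1,u_1,\ldots,q_N,u_N\}$, and let $D$ be the
dimension of the span of $\F$. Note that $D\leq\binom{n+d}{d}\leq C$. Fix $\eps\in(0,1]$ and put
\[
\lambda:=\log(3H/\eps),\qquad\eta:=\frac{\eps}{100D\kappa^2}.
\]
In this section, $\preceq$ without a subscript refers to a degree at most $C\sqrt\kappa\,\lambda^2$.
We let $s_0:=C_0\sqrt\kappa\,\lambda^2$, where the constant $C_0$ is large enough for $s_0$ to
exceed all these degrees.

We first claim that
\begin{equation}\label{range}
\tfrac12\preceq\ell\preceq6\kappa\quad(\ell\in\F),\qquad u_i\preceq4q_i\quad(i=1,\ldots,N).
\end{equation}
Let $\ell$ be one of $q_i$, $u_i$, $4q_i-u_i$. Then $1\leq\ell\leq3\kappa$ on $\K$ and
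$\|\ell\|\leq3H$. We use Lemma \ref{weight} twice, with $w=1$ and $U=CH^2$. Taking
$F=1-\ell^2/(18\kappa^2)$ and $\delta=1$ gives $\ell^2\preceq36\kappa^2$, so $\ell\preceq6\kappa$.
We may then take $F=(\ell-\frac34)/(6\kappa)$ and $\delta=1/(24\kappa)$, which gives
$\frac12\preceq\ell$. This proves (\ref{range}).

As in \cite{gwz}, we now approximate the terms by polynomials. Let $r$ be given by Lemma \ref{recip}
for the interval $[\frac12,6\kappa]$ and the accuracy $\eta$, so that $\deg r\leq C\sqrt\kappa\,\lambda$.
Define
\[
R_i:=1-q_ir(q_i),\qquad X_i:=u_ir(q_i),\qquad h:=\sum_{i=1}^Na_iX_i.
\]
Since $r(q_i)$ is SOS, (R3) and (\ref{range}) give
\begin{equation}\label{approx}
|R_i|\preceq\eta,\qquad0\preceq X_i\preceq8,\qquad0\preceq h\preceq8,\qquad q_iX_i=u_i-u_iR_i.
\end{equation}

A \emph{state of degree $s$}, where $s\geq s_0$, is a linear functional $L$ on $\R[\bx]_s$ with
$L(1)=1$ and $L\geq0$ on $\Q_s$. Its \emph{gap} is
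\[
\gamma(L):=f^*-L(h)\leq3.
\]
Let $\mathcal{E}(s)\in[0,3]$ be the supremum of $\max\{\gamma(L),0\}$ over all states of degree $s$.
It is nonincreasing in $s$.

\begin{lemma}\label{single}
If $k\geq s_0$, then $f^*-f^*_k\leq\mathcal{E}(k)+C\eps$.
\end{lemma}

\begin{proof}
Let $(L_i)$ be feasible for (\ref{sdp}). From $L_i(q_i)=1$ and (\ref{range}) we get $L_i(1)\leq2$.
By (\ref{approx}), (R1) and the last constraint of (\ref{sdp}),
\[
L_i(u_i)=L_i(q_iX_i)+L_i(u_iR_i)\geq L_1(q_1X_i)-12\kappa\eta.
\]
So the value of $(L_i)$ is at least $L_1(q_1h)-12\kappa\eta$. The polynomial
$w:=q_1^2r(q_1)=q_1-q_1R_1$ is an SOS of degree at most $s_0$, and
\[
|L_1(w)-1|\leq12\kappa\eta\leq\tfrac12,\qquad|L_1(wh)-L_1(q_1h)|\leq96\kappa\eta.
\]
Hence $L(P):=L_1(wP)/L_1(w)$ defines a state of degree $k$. As $0\leq L(h)\leq8$, we have
$L_1(q_1h)\geq L(h)-C\kappa\eta$, and the lemma follows.
\end{proof}

\subsection{Concentrated states}

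By a \emph{basis} we mean a basis $B\subseteq\F$ of the span of $\F$. Fix a determinant function on
this span. For a state $L$, define
\[
\phi_B(L):=\log|\det B|-\sum_{\ell\in B}\log L(\ell),\qquad\Phi(L):=\max_B\phi_B(L),
\]
\[
\var_B(L):=\min\Big\{1,\ \sum_{\ell\in B}L\big((\ell/L(\ell)-1)^2\big)\Big\}.
\]
By (\ref{range}) we have $\frac12\leq L(\ell)\leq6\kappa$ for $\ell\in\F$. So we can scale the
determinant in such a way that, for all states,
\[
0\leq\Phi(L)\leq\Gamma:=D\log(12\kappa).
\]
The next lemma is the reason why $N$ does not appear in the final bound.

\begin{lemma}\label{local}
There is a constant $C_1\geq C_0$ with the following property. Let $\eps\leq\delta\leq1$, let $L$
be a state of degree at least $s(\delta):=C_1\sqrt{\kappa/\delta}\,\lambda^2$, and let $B$ be a basis
with $\phi_B(L)\geq\Phi(L)-1$. Then
\[
\gamma(L)\leq C_1\big(\var_B(L)+\delta\big).
\]
\end{lemma}

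\begin{proof}
Let $b=(b_1,\ldots,b_D)$ list the polynomials $\ell/L(\ell)$, $\ell\in B$. Put $\beta_j:=b_j-1$ and
$V:=\sum_jL(\beta_j^2)$. Since $\gamma(L)\leq3$, it suffices to prove that $\gamma(L)\leq C(V+\delta)$.
Observe that if $P$ and $P'$ are linear combinations of the $\beta_j$ with coefficients bounded by $C$,
then
\begin{equation}\label{small}
L(P)=0,\qquad|L(PP')|\leq CV.
\end{equation}

By Cramer's rule and the hypothesis on $B$, every $\ell\in\F$ satisfies $\ell/L(\ell)=\sum_jc_jb_j$
with $|c_j|\leq e$. Applying $L$ shows that $\sum_jc_j=1$. Let $\mu_i:=L(u_i)/L(q_i)\in[0,4]$ and
$\mu:=\sum_ia_i\mu_i$. There are thus linear forms $Y_i,W_i$ on $\R^D$, with coefficients bounded
by $C$, such that
\begin{equation}\label{forms}
\frac{q_i}{L(q_i)}=Y_i(b)=1+Y_i(\beta),\qquad
\frac{u_i-\mu_iq_i}{L(q_i)}=W_i(b)=W_i(\beta).
\end{equation}
The coefficients of $Y_i$ sum to $1$ and those of $W_i$ sum to $0$. We shall compare both $L(h)$ and
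$f^*$ with $\mu$.

\medskip\noindent\emph{Step 1: comparison of $L(h)$ with $\mu$.}
Let $Z:=X_i-\mu_i$ and $R:=u_iR_i/L(q_i)$. By (\ref{approx}) and (\ref{forms}),
$Z(1+Y_i(\beta))=W_i(\beta)-R$. Multiplying by $1-Y_i(\beta)$ gives
\[
Z=ZY_i(\beta)^2+W_i(\beta)-W_i(\beta)Y_i(\beta)-R\,(1-Y_i(\beta)).
\]
Here $-4\preceq Z$, and $|R\,(1-Y_i(\beta))|\preceq C\kappa^2\eta$ by (R1). So (\ref{small}) yields
$L(Z)\geq-C(V+\delta)$. Averaging over $i$ with the weights $a_i$, we get
\begin{equation}\label{step1}
L(h)\geq\mu-C(V+\delta).
\end{equation}

\noindent\emph{Step 2: one fraction that bounds $f$ from above.}
Let
\[
\Lambda:=\frac{1+b_1+\cdots+b_D}{D+1},\qquad\zeta_j:=b_j-\Lambda.
\]
Then (\ref{small}) applies to $\Lambda-1$ and to the $\zeta_j$. By (\ref{range}),
\begin{equation}\label{lambda}
\frac1{D+1}\preceq\Lambda\preceq12\kappa,\qquad0\preceq b_j\preceq(D+1)\Lambda.
\end{equation}
At a point of $\K$, put $\xi:=\zeta/\Lambda\in\R^D$ and $z:=u_i/q_i-\mu_i\in[-3,3]$. Since
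$b_j/\Lambda=1+\xi_j$, dividing the identity $zY_i(b)=W_i(b)$ by $\Lambda$ gives
$z(1+Y_i(\xi))=W_i(\xi)$. Hence, with $|\cdot|$ the Euclidean norm and $C_2$ a constant,
\[
z=W_i(\xi)-W_i(\xi)Y_i(\xi)+zY_i(\xi)^2\leq W_i(\xi)+C_2|\xi|^2.
\]
With $W:=\sum_ia_iW_i$ we obtain $f^*\leq f\leq\mu+W(\xi)+C_2|\xi|^2$ on $\K$. Therefore the polynomial
\[
F:=(\mu-f^*+\delta)\Lambda^2+\Lambda W(\zeta)+C_2\sum_j\zeta_j^2
\]
satisfies $F\geq\delta/(D+1)^2$ on $\K$. Moreover $\deg F\leq2d$ and $\|F\|\leq CH^2$.

\medskip\noindent\emph{Step 3: a certificate for $F$.}
By Lemma \ref{recip} there is an SOS $\rho\in\R[t]$ of degree at most $C\sqrt\kappa$ with
$\frac12\leq t\rho(t)\leq\frac32$ on $J:=[1/(D+1),12\kappa]$. Put $w:=\rho(\Lambda)^2$. By (R3) and
(\ref{lambda}),
\[
(24\kappa)^{-2}\preceq w\preceq C,\qquad\tfrac14\preceq\Lambda^2w,\qquad
|\Lambda\rho(\Lambda)|\preceq\tfrac32.
\]
Multiplying the last two inequalities of (\ref{lambda}) by the SOS $\rho(\Lambda)$ gives
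$|\zeta_j\rho(\Lambda)|\preceq C$. Now $wF$ is a quadratic form with bounded coefficients in
$\Lambda\rho(\Lambda)$ and the $\zeta_j\rho(\Lambda)$. So (R1) gives $wF\preceq C_3$ for a constant
$C_3$. Apply Lemma \ref{weight} to $F/C_3$ with $U=CH^2/\eps$, so that $\log U\leq C\lambda$. For $C_1$
large enough it shows that $wF+C_3\delta\in\Q_{s(\delta)}$. Applying $L$, we find
\begin{equation}\label{step3}
(f^*-\mu-\delta)\,L(\Lambda^2w)\leq L\big(\Lambda w\,W(\zeta)\big)+C_2\sum_jL(w\zeta_j^2)+C_3\delta.
\end{equation}

\noindent\emph{Step 4: comparison of $f^*$ with $\mu$.}
Since $w\preceq C$, we have $L(w\zeta_j^2)\leq CV$. Next, $\Lambda w=\psi(\Lambda)$ with
$\psi(t):=t\rho(t)^2$. The polynomial $\psi$ has degree at most $C\sqrt\kappa$ and is bounded by $C$
on $J$, an interval of length at least $11\kappa$. By Markov's inequality, $|\psi'|\leq C$ on $J$. So
(R3) gives $(\psi(\Lambda)-\psi(1))^2\preceq C(\Lambda-1)^2$. By (\ref{small}) and the Cauchy--Schwarz
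inequality for $L$,
\[
L\big(\Lambda w\,W(\zeta)\big)=L\big((\psi(\Lambda)-\psi(1))\,W(\zeta)\big)\leq CV.
\]
As $L(\Lambda^2w)\geq\frac14$, inequality (\ref{step3}) yields $f^*-\mu\leq C(V+\delta)$. Together
with (\ref{step1}) this proves the lemma.
\end{proof}

\subsection{Reweighting}

We now show that a given basis can be concentrated at almost no cost. Put $T:=\lceil4\Gamma\rceil$,
and note that $3\leq T\leq C\min\{\lambda,\kappa\}$.

\begin{lemma}\label{round}
There is a constant $C_4$ with the following property. Let $\eps\leq\delta\leq1$, $0\leq\theta\leq1$,
$s\geq s_0$ and $\Delta:=C_4\sqrt{\kappa/\delta}\,\lambda$. For every state $L$ of degree $s+\Delta$
and every basis $B$, there is a state $L'$ of degree $s$ such that
\[
\gamma(L')+\theta\phi_B(L')-C_1\var_B(L')\ \geq\ \gamma(L)+\theta\phi_B(L)-C_4\delta/T.
\]
\end{lemma}

\begin{proof}
Put $v:=\delta/T$. Then $\kappa\eta\leq Cv$, and $\kappa$, $1/v$, $1/\eta$ are all at most
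$e^{C\lambda}$.

We first build an approximate partition of unity by squares on $[\frac12,6\kappa]$. For $y\in\R$ let
\[
G_y(t):=(\pi v)^{-1/4}\exp\Big(-\frac{(\log t-y)^2}{2v}\Big).
\]
For every $t>0$,
\[
\int_\R G_y(t)^2\,dy=1,\qquad
\int_\R G_y(t)^2(te^{-y}-1)^2\,dy=e^v-2e^{v/4}+1\leq Cv.
\]
Choose $I=[-C\lambda,C\lambda]$ so that, for $t\in[\frac12,6\kappa]$, the part of the first integral
outside $I$ is at most $\eta/2$.

Let $a:=\sqrt{\delta/(24\kappa)}$. The Bernstein ellipse of $[\frac12,6\kappa]$ with parameter $e^a$
encloses the points $t=\frac12+(6\kappa-\frac12)\sin^2(z/2)$ with $|{\rm Im}\,z|\leq a$. Such a point
has the form $t=\frac12+(\alpha+i\beta)^2$ with $\alpha,\beta$ real and
$|\beta|\leq\sqrt{6\kappa}\,\sinh(a/2)\leq\sqrt\delta/2$. Hence
\[
{\rm Re}\,t\geq\tfrac14+\alpha^2\geq|\alpha|,\qquad|{\rm Im}\,t|\leq\sqrt\delta\,|\alpha|,
\]
and so $|\arg t|\leq\sqrt\delta$. On this region $G_y$ is holomorphic and
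$|G_y|\leq v^{-1/4}e^{T/2}\leq e^{C\lambda}$. By Bernstein's theorem \cite[Theorem 8.2]{tref},
truncating the Chebyshev series of $G_y$ at degree $j$ causes an error at most $2e^{C\lambda}e^{-aj}/a$
on $[\frac12,6\kappa]$. Thus, for any prescribed constant $C''$, a truncation $P_y$ of degree
$O(\sqrt{\kappa/\delta}\,\lambda)$ has error at most $e^{-C''\lambda}$. It depends continuously on $y$.
Since $|te^{-y}-1|\leq e^{C\lambda}$ for $y\in I$, we can fix $C''$ so that the polynomials
\[
\Theta_0(t):=\int_IP_y(t)^2\,dy,\qquad\Theta_1(t):=\int_IP_y(t)^2(te^{-y}-1)^2\,dy
\]
satisfy
\begin{equation}\label{partition}
|\Theta_0-1|\leq\eta\quad\mbox{and}\quad0\leq\Theta_1\leq Cv\qquad\mbox{on }[\tfrac12,6\kappa].
\end{equation}

Now let $B=\{\ell_1,\ldots,\ell_D\}$. For $y\in I^D$ put
\[
w_y:=\prod_{j=1}^DP_{y_j}(\ell_j)^2,\qquad
\Omega:=\int_{I^D}w_y\,dy=\prod_{j=1}^D\Theta_0(\ell_j).
\]
By (\ref{range}), (\ref{approx}), (\ref{partition}), (R3) and a bounded number of uses of (R1),
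\begin{equation}\label{bounds}
\begin{gathered}
|\Omega-1|\preceq_{s'}2D\eta,\qquad|(\Omega-1)h|\preceq_{s'}C\eta,\qquad
|(\Omega-1)\ell_j|\preceq_{s'}C\kappa\eta,\\
\Big|\Theta_1(\ell_j)\prod_{i\neq j}\Theta_0(\ell_i)\Big|\preceq_{s'}Cv,
\end{gathered}
\end{equation}
with $s'=C\sqrt\kappa\,\lambda^2+C\sqrt{\kappa/\delta}\,\lambda$. For $C_0$ and $C_4$ large enough we
have $s'\leq s+\Delta$ and $\deg w_y\leq\Delta$.

Draw $y\in I^D$ at random with density $L(w_y)/L(\Omega)$, and let $L_y(P):=L(w_yP)/L(w_y)$. Almost
surely $L_y$ is defined, and it is a state of degree $s$. If $L(w_y)=0$, then $L(w_yP)=0$ for every $P$
with $|P|\preceq_s\alpha$ for some $\alpha$, so such $y$ contribute nothing to the integrals below. We
thus have $\E L_y(h)=L(\Omega h)/L(\Omega)$, and likewise for the $\ell_j$. Put
$S_y:=\sum_jL_y((\ell_je^{-y_j}-1)^2)$. From (\ref{bounds}) we get
\[
\E L_y(h)\leq L(h)+Cv,\qquad\E L_y(\ell_j)\leq L(\ell_j)+Cv,
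\]
\[
\E S_y=\frac1{L(\Omega)}\sum_jL\Big(\Theta_1(\ell_j)\prod_{i\neq j}\Theta_0(\ell_i)\Big)\leq Cv.
\]
The first estimate says that $\E\gamma(L_y)\geq\gamma(L)-Cv$. The second, with Jensen's inequality and
$L(\ell_j)\geq\frac12$, gives $\E\phi_B(L_y)\geq\phi_B(L)-Cv$.

Finally, $\var_B(L_y)\leq4S_y$. This is clear if $S_y\geq\frac14$. Otherwise each $\ell_je^{-y_j}$ has
mean at least $\frac12$ under $L_y$, and its variance is at most its second moment about $1$. Therefore
\[
\E\big[\gamma(L_y)+\theta\phi_B(L_y)-C_1\var_B(L_y)\big]\geq\gamma(L)+\theta\phi_B(L)-Cv,
\]
and we take for $L'$ a state $L_y$ at which the bracket is at least its mean.
\end{proof}

\subsection{Proof of the upper bounds}

After reweighting, the basis $B$ may no longer have nearly maximal volume. When this happens, the
potential $\gamma+\theta\Phi$ gains $\theta$, up to a small error. This leads to a contraction.

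\begin{lemma}\label{contract}
If $\eps\leq\delta\leq1$ and $s\geq s(\delta)$, then
\[
\mathcal{E}\big(s+C\sqrt{\kappa/\delta}\,\lambda^2\big)\leq\tfrac14\,\mathcal{E}(s)+C\delta.
\]
\end{lemma}

\begin{proof}
Put $\theta:=\mathcal{E}(s)/T\in[0,1]$ and $\Psi:=\gamma+\theta\Phi$. Let $L^0$ be a state of degree
$s+T\Delta$. For $j=1,\ldots,T$, choose a basis $B_j$ with $\phi_{B_j}(L^{j-1})=\Phi(L^{j-1})$. Let $L^j$
be the state of degree $s+(T-j)\Delta$ given by Lemma \ref{round}, so that
\begin{equation}\label{gain}
\Psi(L^{j-1})\leq\gamma(L^j)+\theta\phi_{B_j}(L^j)-C_1\var_{B_j}(L^j)+C_4\delta/T.
\end{equation}
Call round $j$ \emph{good} if $\phi_{B_j}(L^j)\geq\Phi(L^j)-1$. In a good round, (\ref{gain}) and
Lemma \ref{local} give
\[
\Psi(L^{j-1})\leq\theta\Gamma+C_1\delta+C_4\delta/T.
\]
In any other round, (\ref{gain}) gives
\[
\Psi(L^{j-1})\leq\Psi(L^j)-\theta+C_4\delta/T.
\]
If some round is good, we chain these inequalities up to the first good round and get
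$\Psi(L^0)\leq\theta\Gamma+(C_1+C_4)\delta$. If no round is good, then
\[
\Psi(L^0)\leq\Psi(L^T)-T\theta+C_4\delta\leq\theta\Gamma+C_4\delta,
\]
because $\gamma(L^T)\leq\mathcal{E}(s)=T\theta$. In both cases
$\gamma(L^0)\leq\Psi(L^0)\leq\frac14\mathcal{E}(s)+C\delta$. It remains to note that
$T\Delta\leq C\sqrt{\kappa/\delta}\,\lambda^2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}(a) and (b):}
Start from $\mathcal{E}(s_0)\leq3$ and apply Lemma \ref{contract} with $\delta=1,\frac12,\frac14,\ldots$,
as long as $\delta\geq\eps$. Before each application, raise the current degree to $s(\delta)$ if necessary.
This produces degrees $s_j$ with
\[
s_{j+1}\leq s_j+C2^{j/2}\sqrt\kappa\,\lambda^2,\qquad
\mathcal{E}(s_{j+1})\leq\tfrac14\,\mathcal{E}(s_j)+C2^{-j}.
\]
Hence $s_j\leq C2^{j/2}\sqrt\kappa\,\lambda^2$ and $\mathcal{E}(s_j)\leq C2^{-j}$. The last index reached
has $\eps/2\leq2^{-j}<\eps$. By Lemma \ref{single}, it follows that $f^*-f^*_k\leq C\eps$ for all
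$k\geq C\sqrt{\kappa/\eps}\,\lambda^2$. Replacing $\eps$ by $\eps/C$ proves (a).

If $\K$ has nonempty interior, the maximum of $|P|$ on $\K$ is a norm on $\R[\bx]_d$. So (\ref{data})
implies $H\leq C\kappa$. Take $\eps:=C'\kappa\log^4k/k^2$, which is at most $1$ by hypothesis. For $C'$
large we have $3H/\eps\leq k^2$, and the order required in (a) is at most $4Ck/\sqrt{C'}\leq k$. This
proves (b).\hfill$\Box$

\section{Lower bounds and examples}\label{ex}

\subsection{A pole near a degenerate boundary point}

We prove Theorem \ref{main}(c). Let $n=3$ and
\[
g=\big(x_1,\ x_2,\ x_1x_2x_3+x_3^5,\ 1-x_1^2-x_2^2-x_3^2\big).
\]
Then $\K$ is the part of the unit ball in the nonnegative orthant. By \cite[Theorem 2.4]{opt}, there are
$c,k_0>0$ such that
\[
x_3+\eps_k\notin\Q_{2k}\quad\mbox{for }k\geq k_0,\qquad\mbox{where }\eps_k:=c\log^4k/k^2.
\]
That result is certified in Lean in \cite{opt}; a similar example is treated in \cite[Theorem 1.1]{zg}.
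We show that a nearby pole multiplies this error by $\kappa$.

By separation, there is a nonzero functional $L$ on $\R[\bx]_{2k}$ with $L\geq0$ on $\Q_{2k}$ and
$L(x_3+\eps_k)\leq0$. If $L(1)$ were zero, the ball constraint would give $L(\bx^{2\alpha})=0$ for
$|\alpha|\leq k$, and then $L=0$ by the Cauchy--Schwarz inequality. So we may assume that $L(1)=1$.
After taking a convex combination with evaluation at the origin, we may also assume that
\[
L(x_3)=-\tau,\qquad\tau:=\min\{\eps_k,1/(2\kappa)\}.
\]
Let $q_i:=1+(\kappa-1)x_3$, $p_i:=\kappa x_3/N$ and $a_i:=1/N$ for all $i$. Then (\ref{data}) holds, $A=1$
and $f^*=0$. The functionals $L_i:=L/L(q_i)$ are feasible for (\ref{sdp}), and their value is
\[
\frac{-\kappa\tau}{1-(\kappa-1)\tau}\leq-\kappa\tau=-\min\{\kappa\eps_k,\tfrac12\}.
\]
This is the bound in (c).\hfill$\Box$

\subsection{Relevance of the condition number}

We prove Theorem \ref{main}(d), which shows that the factor $\sqrt\kappa$ is needed even on a ball or a box.
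Choose an affine function $t(\bx)$ with $|t|\leq1$ on $\K$ that maps a segment of $\K$ bijectively onto an
interval $[-\alpha,\alpha]$. Let
\[
q_1=q_2:=1+(\kappa-1)t^2,\qquad p_1:=1,\qquad p_2:=-1,\qquad a_1=a_2:=1.
\]
Then $f^*=0$ and $A=2$. Let $P$ be the best uniform approximation of degree at most $2k$ to
$\varphi(t):=1/(1+(\kappa-1)t^2)$ on $[-\alpha,\alpha]$, and let $E$ be its error. By the Hahn--Banach theorem,
there are probability measures $\nu_1,\nu_2$ on $[-\alpha,\alpha]$ with equal moments up to degree $2k$ and
\[
\int\varphi\,d\nu_1-\int\varphi\,d\nu_2=-2E.
\]
Regard them as measures on the segment. Integration against $q_i^{-1}\nu_i$ is then feasible for (\ref{sdp}),
so $f^*-f^*_k\geq2E$.

Suppose that $1\leq k\leq\alpha\sqrt{\kappa-1}/20$, and let $t_0:=(\kappa-1)^{-1/2}\leq\alpha/20$. Since
$|P|\leq2$ on $[-\alpha,\alpha]$, Bernstein's inequality gives $|P'|\leq5k/\alpha$ on $[0,t_0]$. Therefore
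\[
\tfrac12=\varphi(0)-\varphi(t_0)\leq2E+5kt_0/\alpha\leq2E+\tfrac14,
\]
and $f^*-f^*_k\geq\frac14=A/8$.\hfill$\Box$

\subsection{Wilkinson and Shekel functions}

Two test families from \cite{bhl} illustrate the upper bound. For $f=-\sum_{i=1}^N1/(x^2+i)$ on $[-1,1]$, one
may take $\kappa=2$ and $A=\sum_i1/i=|f^*|$. The relative error is thus $O(\log^4k/k^2)$, with one constant
for all $N$.

For a Shekel function $f=-\sum_i1/(|\bx-\mathbf{z}_i|^2+c_i)$ on the unit ball, with centers $\mathbf{z}_i$ in
the ball and $c_i\geq c>0$, one may take $\kappa=1+4/c$ and $A=\sum_i1/c_i$. Up to logarithms, the order that
guarantees an error $\eps A$ grows like the inverse width $c^{-1/2}$ of the narrowest well. It does not depend
on the number of wells.

\section{Conclusion}

For fixed constraints and a fixed degree of the terms, the relaxations of \cite{bhl} reach the error $\eps A$
at an order that does not depend on $N$. The semidefinite program that achieves this accuracy therefore has
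size linear in $N$. On sets with interior points, the worst-case error is that of polynomial optimization
multiplied by the condition number $\kappa$ of one denominator.

The constant in Theorem \ref{main}(a) comes in part from Stengle's theorem, and we have not made its dependence
on $g$ and $d$ explicit. The theorem concerns optimal values, and it does not say when the rank test of
\cite[Theorem 2.2(b)]{bhl} succeeds. We have not treated the sparse relaxations of \cite{bhl}. Finally, when the
active constraints have linearly independent gradients, the polynomial rate improves to $k^{-4}$
\cite[Theorem 2.19]{opt}. We do not know whether a bound of order $A\kappa^2/k^4$ then holds uniformly in $N$.

\end{document}
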